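\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\z}{\bm{z}}
\newcommand{\K}{\bm{K}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}

\title{Online Kernel Learning for Warped Gaussian Processes\\ in Polynomial Time with Polylogarithmic Regret}
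\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel, noise level, and warping of a Gaussian process (GP) are usually chosen by maximizing a nonconvex marginal likelihood. Streaming methods either adapt the kernel without a global guarantee or enumerate candidate kernels, at a cost exponential in the number of kernel parameters. We show that enumeration is unnecessary when the kernel class is convex. Given arbitrary input locations and a single realization of the model, a method driven by recursive gradients has log-loss regret $\tilde{\cO}(m^3+r)$ against the global batch optimum, where $m$ counts the kernel and noise parameters and $r$ the warping parameters. For fixed $r$, its running time is polynomial in $m$ and in the number of observations. In particular, one polynomial-time predictor has polylogarithmic regret against all scale mixtures of Gaussian kernels, including every Mat\'ern kernel, in any input dimension.
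\end{abstract}

\section{Introduction}

Gaussian processes (GPs) turn a covariance kernel into closed-form predictive distributions that can be updated one observation at a time \cite{rw}. Warped GPs \cite{snelson} keep this convenience for non-Gaussian data by first passing the observations through a monotone map. In both cases, the predictions depend on a kernel and a noise level that are rarely known beforehand.

The usual remedy is to minimize the negative log-likelihood (NLL) over these quantities. However, the NLL is nonconvex, and it is built from one realization of a process whose values may all be strongly correlated. Statistical theory therefore tends to take the global minimizer as given, and to impose conditions on the kernel family and the input locations \cite{bachoc}.

The difficulty is greater for streamed data. Practical methods refit periodically \cite{kou} or take local steps on approximate objectives \cite{bui,stanton}. Ruiz-Moreno, Slavakis, and Beferull-Lozano \cite{source} recently gave a recursion for the gradient with respect to the warping, and left online learning of the kernel and the noise variance as future work. None of these methods is known to predict nearly as well as the best batch fit. The available regret bounds keep the kernel or its features fixed \cite{ksf,liu}, or run one GP for each member of a finite list \cite{lu,jun}. A list that covers $m$ kernel parameters has size exponential in $m$.

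The closest results on the optimization problem concern covariances that are linear in their parameters. Zwiernik, Uhler, and Richards \cite{zur} show that suitably initialized local search succeeds when the number of independent realizations is large compared with their dimension. Busbib and Wiesel \cite{bw} exclude spurious stationary points of Toeplitz models when the sample covariance is close to the true one. Neither applies to one realization, whose sample covariance has rank one. Single-sample guarantees exist for Ising models \cite{dagan}, where a convex pseudo-likelihood is available.

In this paper, we prove that, for any convex class of kernels, the gradient of the NLL of a single realization points away from the true kernel, up to an explicit error. We then design an online method that keeps this error small and tracks the global optimum over kernel, noise, and warping. No identifiability, ergodicity, smoothness, or initialization condition is needed. To our knowledge, this is the first method for this problem whose running time is polynomial in $m$ and whose regret is polylogarithmic in the number of observations.

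\section{Background}

Observations $y_1,\dots,y_n\in\R$ arrive at input locations $\bm{x}_1,\dots,\bm{x}_n$. The locations are arbitrary and are revealed one at a time, but they do not depend on the observations.

\subsection{Warped Gaussian processes with a convex kernel class}

Let $\W\subset\R^m$, $m\ge1$, be a convex body. For $\w\in\W$, let $\K(\w)$ be the $n\times n$ covariance of the latent targets, noise included. Its leading $t\times t$ block $\K_t(\w)$ is known once $\bm{x}_t$ is revealed. Let $g(\cdot;\bt)$ be a warping with parameters $\bt\in\Theta=[0,1]^r$, where $r=0$ means that the warping is known. We assume the following.
\begin{enumerate}
\item[(A1)] The map $\w\mapsto\K(\w)$ is affine. For a known $\sigma\in(0,1)$, every $\K(\w)$ satisfies $\K(\w)\succeq\sigma^2\I$ and has diagonal entries at most $1$.
\item[(A2)] Each $g(\cdot;\bt)$ is a $C^1$ bijection of $\R$ with derivative $g'>0$. For a known $H\geq1$ and all $y,\bt,\bt_1,\bt_2$,
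\[
|g(y;\bt_1)-g(y;\bt_2)|+\Big|\log\frac{g'(y;\bt_1)}{g'(y;\bt_2)}\Big|\le H\big(1+|g(y;\bt)|\big)\|\bt_1-\bt_2\|_\infty .
\]
\item[(A3)] For some unknown $\bt^*\in\Theta$ and $\w^*\in\W$, the vector $[g(y_i;\bt^*)]_{i\le n}$ has law $\mathcal{N}(\bm0,\K(\w^*))$.
\end{enumerate}
Up to a choice of units, (A1) covers weighted sums of given kernels with unknown noise variance, and hence additive and variance-component models. It also covers an unknown prior covariance on a set of features. The $\tanh$ warpings of \cite{snelson,source} satisfy (A2) when their parameters are bounded.

Given a failure probability $\delta\in(0,1/2]$, we write
\begin{equation}
Q=\frac{3nH}{\sigma\delta},\qquad \Lambda=\log Q .
\end{equation}
All constants hidden in $\cO(\cdot)$ are absolute.

\subsection{Recursive updates and regret}
\label{ssec:regret}

With $\z_t=[g(y_i;\bt)]_{i\le t}$, $\Om_t=\K_t(\w)^{-1}$, and $\bm\alpha_t=\Om_t\z_t$, the NLL of the first $t$ observations is
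\begin{equation}
L_t(\bt,\w)=\tfrac12\z_t^\top\Om_t\z_t+\tfrac12\log\det\big(2\pi\K_t(\w)\big)-\sum_{i\le t}\log g'(y_i;\bt),
\end{equation}
and $L_0=0$. Throughout, $\nabla$ is the gradient in $\w$. It is given by
\begin{equation}
\label{eq:grad}
\ip{\nabla L_t(\bt,\w)}{\bm{u}-\vv}=\tfrac12\tr\Big[\big(\Om_t-\bm\alpha_t\bm\alpha_t^\top\big)\big(\K_t(\bm{u})-\K_t(\vv)\big)\Big].
\end{equation}
While $(\bt,\w)$ is held fixed, the states $\bm\alpha_t$ and $\Om_t$ follow the usual rank-one recursions \cite[Sec.~2]{source}. They yield both \eqref{eq:grad} and the predictive density $p(y_t|\bm{y}_{t-1},\bt,\w)=\exp(L_{t-1}-L_t)$.

An online method outputs a density $\hat p_t$ after seeing $\bm{x}_t$ and before seeing $y_t$. Its regret against the best batch fit is
\begin{equation}
\label{eq:regret}
R_t=-\sum_{i\le t}\log\hat p_i(y_i)-L_t^{\min},\qquad L_t^{\min}=\min_{\bt\in\Theta,\,\w\in\W}L_t(\bt,\w).
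\end{equation}
Regret of order $m\log n$ is asymptotically unavoidable, already for $m$ independent groups with unknown variances \cite{rissanen}. A Bayesian mixture over a fine grid attains $\cO((m+r)\Lambda)$, but it runs $Q^{\cO(m+r)}$ GPs.

\section{A global gradient inequality}
\label{sec:inequality}

Convexity of the kernel class does not make the NLL easy to minimize. Some assumption on the data is needed, and even under (A3) a local method can fail.

\begin{proposition}[Two obstacles]
\label{prop:obstacles}
Let $g(y)=y$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, under (A1) and for arbitrary data, approximating $L_n^{\min}$ within $cn$ is NP-hard, even when $n\ge m^4$ and $\sigma^2=1/3$.
\item[(ii)] For every large $n$, there is a model satisfying (A1)--(A3), with $m=4$ and $\sigma=1/n$, in which, with probability at least $1/4$, $L_n$ has a local minimum of value at least $L_n^{\min}+n/10$.
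\end{enumerate}
\end{proposition}
\begin{proof}
The two constructions are in Sec.~\ref{sup:batch}.
\end{proof}

At the local minimum in (ii), the fitted kernel greatly underestimates the variance in a direction where the realization happens to vanish. We measure such underestimation by
\begin{equation}
\rho(\w)=\min\{\rho\ge1:\K(\w^*)\preceq\rho\,\K(\w)\}.
\end{equation}
The next theorem shows that this is the only way in which the gradient can be seriously misleading. Let
\begin{equation}
E_t(\w)=L_t(\bt,\w)-L_t(\bt,\w^*),\qquad \gamma=\frac{1}{2+2\log(n/\sigma^2)},
\end{equation}
where the dependence of $E_t$ on $\bt$ is left implicit.

\begin{theorem}[Global gradient inequality]
\label{thm:gradient}
There are absolute constants $C_1,C_2\ge1$ such that the following holds for $\varepsilon=Q^{-C_1}$ and $k=C_2m\Lambda$. Under (A1)--(A3), with probability at least $1-\delta/2$,
\begin{equation}
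\label{eq:main}
\ip{\nabla L_t(\bt,\w)}{\w-\w^*}\ \ge\ \gamma E_t(\w)-k\rho(\w)
\end{equation}
simultaneously for all $t\le n$, all $\w\in\W$, and all $\bt\in\Theta$ with $\|\bt-\bt^*\|_\infty\le\varepsilon$.
\end{theorem}
\begin{proof}
The proof is in Sec.~\ref{sup:gradient}.
\end{proof}

At $\bt=\bt^*$, the expectation of the left-hand side is a squared Frobenius norm. This is the identity behind the population result of \cite{bw}. Without its last term, \eqref{eq:main} is the weak quasi-convexity of Hardt, Ma, and Recht \cite{hmr}. The point of Theorem~\ref{thm:gradient} is that one realization suffices, with an error that is only linear in $\rho(\w)$.

Although $\rho(\w)$ can be as large as $n/\sigma^2$, it is small away from the boundary of $\W$. A logarithmic barrier, similar to the penalty of \cite{chung} but with a larger weight, thus removes all bad local minima.

\begin{corollary}[Batch fitting]
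\label{cor:barrier}
Let $r=0$ and $\W=\{\w:a_j(\w)\ge0,\ j=1,\dots,J\}$ with nonconstant affine $a_j$. Under (A1)--(A3), with probability at least $1-\delta$, every stationary point of $L_n-k\sum_j\log a_j$ has $L_n\le L_n^{\min}+\cO(Jm\Lambda^2)$.
\end{corollary}
\begin{proof}
The proof is in Sec.~\ref{sup:batch}.
\end{proof}

\section{Proposed online method}
\label{sec:method}

A good fit to the past does not by itself bound the loss on future observations. Algorithm~\ref{alg} therefore maintains a log-concave density $\pi$ on $\W$ and predicts with its approximate mean, which keeps $\rho$ small. It changes $\pi$ only when the gradient of the cumulative NLL is large relative to the spread of $\pi$. It then \emph{cuts} $\pi$ with the current gradient, which limits the number of changes, and \emph{tilts} $\pi$ with the previous gradient, which limits the total loss between changes. The cut follows the randomized center-of-gravity method \cite{bv}, and the tilt is an exponential-weights step \cite{cbl}. Cutting planes have been applied to star-convex functions in \cite{leevaliant}.

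With $\varepsilon$ and $k$ as in Theorem~\ref{thm:gradient}, set
\begin{equation}
A=m\log(1/\varepsilon),\qquad \eta=1/50,\qquad S=22kA/\eta .
\end{equation}
Let $\bm\mu$ be the mean of $\pi$, and let $\sd(\bm{a})$ be the standard deviation of $\ip{\bm{a}}{\vv}$ for $\vv\sim\pi$. Write $\|\bm{a}\|_{\Sg}^2=\bm{a}^\top\Sg\bm{a}$. The routine $\textsc{Moments}(\pi)$ returns $\w\in\W$ and $\Sg$ such that, except with probability $\delta/(10A)$,
\begin{equation}
\label{eq:moments}
|\ip{\bm{a}}{\w-\bm\mu}|\le\eta\sd(\bm{a}),\qquad \sd(\bm{a})\le\|\bm{a}\|_{\Sg}\le2\sd(\bm{a})\qquad\text{for all }\bm{a}\in\R^m .
\end{equation}
It runs in polynomial time by log-concave sampling (Sec.~\ref{sup:cost}).

\begin{algorithm}[t]
\caption{Online kernel and noise learning for one value of $\bt$.}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\pi$ uniform on $\W$, $(\w,\Sg)=\textsc{Moments}(\pi)$, and $N=0$.
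\FOR{$t=1,\dots,n$}
\STATE \textbf{Observe} $\bm{x}_t$ and \textbf{output} $p(\cdot|\bm{y}_{t-1},\bt,\w)$.
\STATE \textbf{Observe} $y_t$ and \textbf{update} $\bm\alpha_t$ and $\Om_t$ recursively.
\STATE \textbf{Set} $\G=\nabla L_t(\bt,\w)$ and $\G_0=\nabla L_{t-1}(\bt,\w)$.
\WHILE{$\|\G\|_{\Sg}>S$ and $N+1\le4A$}
\STATE \textbf{Cut and tilt}: replace $\pi$ by the density proportional to
\[
\pi(\vv)\;\mathbf{1}\big\{\ip{\G}{\vv-\w}\le\eta\|\G\|_{\Sg}\big\}\;\exp\big(\eta\ip{\G_0}{\w-\vv}/S\big).
\]
\STATE \textbf{Set} $(\w,\Sg)=\textsc{Moments}(\pi)$, $\G_0=\bm0$, and $N=N+1$.
\STATE \textbf{Rebuild} $\bm\alpha_t$, $\Om_t$, and $\G$ at the new $\w$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The warping is handled by a standard mixture. We run one copy of Algorithm~\ref{alg} for each point of an $\varepsilon$-net of $\Theta$ of size $\lceil1/\varepsilon\rceil^r$. The density $\hat p_t$ averages their outputs, with weights proportional to the likelihood that each copy has assigned to $y_1,\dots,y_{t-1}$. After step $t$, let $(\hat\bt_t,\hat\w_t)$ be the parameters of the copy with the smallest $L_t$.

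\begin{theorem}[Online learning matches the batch optimum]
\label{thm:online}
Under (A1)--(A3), with probability at least $1-\delta$, for all $t\le n$,
\begin{equation}
\label{eq:online}
\max\big\{R_t,\ L_t(\hat\bt_t,\hat\w_t)-L_t^{\min}\big\}\le\cO(m^3\Lambda^4+r\Lambda).
\end{equation}
Each of the $Q^{\cO(r)}$ copies changes its kernel $\cO(m\Lambda)$ times and runs in time polynomial in $n$, $m$, and $\Lambda$.
\end{theorem}
\begin{proof}
The bound is proved in Sec.~\ref{sup:online}, and the cost is analyzed in Sec.~\ref{sup:cost}.
\end{proof}

The method is thus nearly as accurate, and as well calibrated, as an oracle that knows $(\bt^*,\w^*)$. Let $p_t^*$ be the oracle's predictive density, and let $h_t^2=1-\int\sqrt{p_t^*\hat p_t}$ be the squared Hellinger distance. Sec.~\ref{sup:online} also shows that, with probability at least $1-2\delta$,
\begin{equation}
\label{eq:hellinger}
\sum_{t\le n}h_t^2\le\tfrac12R_n+\log(1/\delta)\le\cO(m^3\Lambda^4+r\Lambda).
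\end{equation}

When the kernels are built on $D$ fixed features and the noise is white, no observation has to be stored. Each copy then keeps $\cO(D^2+m^2\Lambda)$ numbers and, apart from its $\cO(m\Lambda)$ kernel changes, uses $\cO(mD^2+m^2)$ operations per step. The bound \eqref{eq:online} does not depend on $D$.

\section{Revisiting the choice of kernel}
\label{sec:radial}

The experiment in \cite{source} uses a squared exponential kernel with preset amplitude, width, and noise level. Theorem~\ref{thm:online} allows these values, and the shape of the kernel itself, to be learned. Consider all pairs of a kernel $\kappa$ and a noise variance $\tau$ of the form
\begin{equation}
\label{eq:radial}
\kappa(\bm{x},\bm{x}')=\int_{[0,\infty)}e^{-s\|\bm{x}-\bm{x}'\|^2}\,d\nu(s),\qquad \tau\ge\sigma^2,\qquad \nu([0,\infty))+\tau\le1,
\end{equation}
where $\nu$ is any nonnegative measure. By Schoenberg's theorem \cite{schoenberg}, these are, up to scale, exactly the continuous radial kernels that are positive semidefinite in every dimension. They include the squared exponential, rational quadratic, powered exponential, and Mat\'ern kernels, with every length scale and smoothness, and their sums and products.

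\begin{theorem}[Learning all Gaussian scale mixtures]
\label{thm:radial}
Suppose that the nonzero squared distances between inputs lie in $[1/\Delta,1]$ for a known $\Delta\ge3$. Assume (A2), and let the data follow a warped GP whose kernel and noise have the form \eqref{eq:radial}. There is an online method, with running time $Q^{\cO(r+1)}(\log\Delta)^{\cO(1)}$ given the distances, whose regret against the best warping, kernel, and noise in this class satisfies
\begin{equation}
\max_{t\le n}R_t\le\cO(\Lambda^7\log^3\Delta+r\Lambda)
\end{equation}
with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The proof is in Sec.~\ref{sup:radial}.
\end{proof}

The bound depends neither on the input dimension nor on the roughness of the process. Take $r$ fixed, and take $H$, $\Delta$, $1/\sigma$, and $1/\delta$ polynomial in $n$. By the first inequality in \eqref{eq:hellinger}, all but $\cO(h^{-2}\log^{10}n)$ of the $n$ predictions are then within Hellinger distance $h$ of the oracle's, with a constant that depends on these choices.

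\section{Conclusion and future work}

We showed that the kernel and noise of a warped GP can be learned from one streamed realization in polynomial time, at a polylogarithmic total cost relative to the global batch optimum. The guarantee requires data from the model and inputs that do not react to the observations. Its constants are not tuned for practice. Two quantitative questions remain open: whether polynomial time allows regret nearly linear in $m$, and whether the exponential dependence of the running time on $r$ can be removed.

\newpage
\begin{center}\LARGE Supplementary material\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{s\arabic{equation}}

\section{Proof of Theorem \ref{thm:gradient}}
\label{sup:gradient}

We prove \eqref{eq:main} together with four auxiliary bounds. On the same event, for the same range of $t,\w,\bt$, and for all $\bm{u},\vv\in\W$,
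\begin{subequations}
\begin{align}
E_t(\w)&\ge-k, \label{s:lower}\\
E_t(\w)-E_{t-1}(\w)&\le k\rho(\w), \label{s:jump}\\
|\ip{\nabla L_t(\bt,\w)}{\bm{u}-\vv}|&\le1/\varepsilon, \label{s:crude}\\
L_t(\bt,\w^*)&\le L_t^{\min}+\cO((m+r)\Lambda). \label{s:min}
\end{align}
\end{subequations}

\subsection{An exponential moment}

Let $Z_t(\w)=\ip{\nabla L_t(\bt,\w)}{\w-\w^*}-\gamma E_t(\w)$.

\begin{lemma}
\label{lem:mgf}
For $\bt=\bt^*$ and fixed $t$ and $\w$, we have $\E\exp\big(-Z_t(\w)/(2\rho(\w))\big)\le1$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_t$ be the eigenvalues of $\K_t(\w^*)^{1/2}\Om_t\K_t(\w^*)^{1/2}$. By (A1), every covariance lies between $\sigma^2\I$ and $n\I$, so $\sigma^2/n\le\lambda_i\le\rho(\w)$. In the corresponding eigenbasis, the coordinates $\xi_i$ of $\K_t(\w^*)^{-1/2}\z_t$ are independent standard normal variables. By \eqref{eq:grad},
\begin{subequations}
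\begin{align}
2\ip{\nabla L_t}{\w-\w^*}&=\sum_i(\lambda_i-1)(\lambda_i\xi_i^2-1),\\
2E_t(\w)&=\sum_i\big[(\lambda_i-1)\xi_i^2-\log\lambda_i\big].
\end{align}
\end{subequations}
Hence $2Z_t(\w)=\sum_i(a_i\xi_i^2-c_i)$, where
\begin{equation}
a_i=(\lambda_i-1)(\lambda_i-\gamma),\qquad c_i=\lambda_i-1-\gamma\log\lambda_i .
\end{equation}
Dropping the index, we claim that
\begin{equation}
\label{s:scalar}
|c|\le|\lambda-1|,\qquad a-c=(\lambda-1)^2-\gamma(\lambda-1-\log\lambda)\ge\tfrac12(\lambda-1)^2 .
\end{equation}
For $\lambda\ge1$, this follows from $0\le\log\lambda\le\lambda-1$ and $\lambda-1-\log\lambda\le(\lambda-1)^2/2$. For $\lambda<1$, put $x=1-\lambda$ and $l=\log(1/\lambda)=\sum_{j\ge1}x^j/j$. Comparing coefficients gives $l\le x(1+l)$ and $l-x\le x^2(1+l)$. Since $\gamma(1+l)\le1/2$, we get $0\le\gamma l\le x/2$ and $\gamma(l-x)\le x^2/2$. This proves \eqref{s:scalar}.

Now let $\beta=1/(2\rho(\w))\le1/2$. Then $|\beta c|\le1/2$, so \eqref{s:scalar} gives
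\begin{equation}
e^{\beta c}\le1+\beta c+\beta^2c^2\le1+\beta c+\tfrac{\beta}{2}(\lambda-1)^2\le1+\beta a .
\end{equation}
In particular, $1+\beta a>0$. Therefore $\E e^{-\beta Z_t(\w)}=\prod_ie^{\beta c_i/2}(1+\beta a_i)^{-1/2}\le1$.
\end{proof}

\subsection{Bounds at fixed parameters}

Let $\bt=\bt^*$, and fix $t$, $\w$, and $u>0$. Each of the inequalities
\begin{equation}
\label{s:pointwise}
Z_t(\w)\ge-2\rho(\w)u,\qquad E_t(\w)\ge-u,\qquad E_t(\w)-E_{t-1}(\w)\le\rho(\w)u+\log(1/\sigma)
\end{equation}
fails with probability at most $e^{-u}$. The first follows from Lemma~\ref{lem:mgf} and Markov's inequality. The second holds because $e^{-E_t(\w)}$ is a likelihood ratio and has mean one.

For the third, let $e_t$ and $s_t$ be the prediction error and predictive variance of the $t$th latent target under $\w$. All predictive variances lie in $[\sigma^2,1]$, so $E_t-E_{t-1}\le e_t^2/(2s_t)+\log(1/\sigma)$. The error $e_t$ is a fixed linear function of $\z_t$ with variance $s_t$ under $\w$. Under $\w^*$, it is therefore a centered Gaussian variable with variance at most $\rho(\w)s_t$, and the Gaussian tail bound applies.

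The likelihood-ratio argument also shows that, for any fixed $\bt'\in\Theta$,
\begin{equation}
\label{s:pointwise2}
L_t(\bt',\w)\ge L_t(\bt^*,\w^*)-u
\end{equation}
fails with probability at most $e^{-u}$.

\subsection{Uniform bounds}

By Markov's inequality, $\sum_ig(y_i;\bt^*)^2\le8n/\delta$ with probability at least $1-\delta/8$. On this event, (A2) implies that $\|\z_t\|\le Q^{\cO(1)}$ for all $\bt\in\Theta$. It also implies that $\z_t$ and $\sum_{i\le t}\log g'(y_i;\bt)$ are $Q^{\cO(1)}$-Lipschitz in $\bt$.

All covariances lie between $\sigma^2\I$ and $n\I$. Consequently, \eqref{eq:grad} is bounded by $Q^{\cO(1)}$, and $L_t$, $E_t$, and $Z_t$ are $Q^{\cO(1)}$-Lipschitz functions of $(\bt,\K(\w))$, with the spectral norm on matrices. Choose $C_1$ so large that $\varepsilon\le\min\{\sigma^2,1/2\}$, that \eqref{s:crude} holds, and that moving both arguments by at most $\varepsilon$ changes each of these functions by at most $1$.

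The set $\{\K(\w):\w\in\W\}$ has diameter at most $n$ and affine dimension at most $m$. It thus contains an $\varepsilon$-net with at most $(1+2n/\varepsilon)^m$ points. With $u=\cO(m\Lambda)$, a union bound gives \eqref{s:pointwise} at all net points and all $t$, except with probability $\delta/8$.

If $\w'$ is a net point within $\varepsilon$ of $\w$, then $\K(\w)\preceq2\K(\w')$, and so $\rho(\w')\le2\rho(\w)$. The Lipschitz bounds now give \eqref{eq:main}, \eqref{s:lower}, and \eqref{s:jump} for a large enough $C_2$. Finally, apply \eqref{s:pointwise2} on the product of this net and an $\varepsilon$-net of $\Theta$, with $u=\cO((m+r)\Lambda)$. This gives \eqref{s:min}, except with a further probability $\delta/8$. \qed

\section{Proof of Theorem \ref{thm:online}}
\label{sup:online}

Every density $\pi$ in Algorithm~\ref{alg} is log-concave, and so are its one-dimensional marginals. We use three facts about a log-concave real variable $X$ with mean zero and variance one \cite[Sec.~5]{lv07}:
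\begin{enumerate}
\item[(F1)] Both $\Pr(X\le0)$ and $\Pr(X\ge0)$ are at least $1/e$.
\item[(F2)] The density of $X$ is at most $1$.
\item[(F3)] $\Pr(|X|>x)\le e^{1-x}$ for all $x\ge0$.
\end{enumerate}

Fix a copy with $\|\bt-\bt^*\|_\infty\le\varepsilon$. It calls \textsc{Moments} at most $4A+1\le5A$ times. We work on the event that all these calls succeed and that the bounds of Sec.~\ref{sup:gradient} hold. This event has probability at least $1-\delta$. The proof follows the mass of
\begin{equation}
\U=(1-\varepsilon)\w^*+\varepsilon\W\subseteq\W ,
\end{equation}
which is initially $\pi(\U)=\varepsilon^m=e^{-A}$.

\subsection{The mean does not underestimate the covariance by much}

\begin{lemma}
\label{lem:rho}
If $\pi(\U)\ge e^{-A}$ and $\w$ satisfies \eqref{eq:moments}, then $\rho(\w)\le20A$.
\end{lemma}

\begin{proof}
Fix a nonzero $\bm{a}\in\R^n$. The function $q(\vv)=\bm{a}^\top\K(\vv)\bm{a}$ is affine and positive on $\W$, and we must show that $q(\w^*)\le20Aq(\w)$. Let $s$ be its standard deviation under $\pi$. If $s=0$, then $q$ is constant and we are done.

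Otherwise, $X=(q(\vv)-q(\bm\mu))/s$ is at least $-q(\bm\mu)/s$. By (F1) and (F2), $q(\bm\mu)/s\ge1/e$. Hence $q(\w)\ge q(\bm\mu)-\eta s\ge0.94\,q(\bm\mu)$. By (F3), $\Pr(X>A+2)<\pi(\U)$, so some $\vv\in\U$ has $q(\vv)\le(1+e(A+2))q(\bm\mu)$. On the other hand, every $\vv\in\U$ has $q(\vv)\ge q(\w^*)/2$. Since $A\ge1$,
\[
q(\w^*)\le\frac{2(1+e(A+2))}{0.94}\,q(\w)\le20A\,q(\w). \qedhere
\]
\end{proof}

Under the hypotheses of Lemma~\ref{lem:rho}, we can combine \eqref{eq:main} with \eqref{s:crude}. For all $0\le t\le n$ and all $\vv\in\U$,
\begin{equation}
\label{s:valid}
\ip{\nabla L_t(\bt,\w)}{\w-\vv}\ \ge\ \gamma E_t(\w)-20kA-1\ \ge\ \gamma\big(E_t(\w)+k\big)-\eta S .
\end{equation}
Here $E_t(\w)+k\ge0$ by \eqref{s:lower}.

\subsection{Progress of one update}

Let $Y(\vv)=\eta\ip{\G_0}{\w-\vv}/S$, where $\|\G_0\|_{\Sg}\le S$. This condition holds at every update: either $\G_0=\bm0$, or $\G_0$ is the gradient with which the previous step ended. By \eqref{eq:moments}, $|Y|\le\eta(|X_0|+\eta)$ for a standardized log-concave variable $X_0$. Integrating (F3) gives
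\begin{equation}
\label{s:tilt}
\E_\pi e^{|Y|}\le e^{\eta^2}\Big(1+\frac{e\eta}{1-\eta}\Big)\le1.056 .
\end{equation}
Let $X=\ip{\G}{\vv-\bm\mu}/\sd(\G)$. By \eqref{eq:moments}, the half-space kept by the cut is contained in $\{X\le3\eta\}$. By (F1), (F2), and \eqref{s:tilt}, the normalizing constant of the update is at most
\begin{equation}
\label{s:normalizer}
\Pr(X\le3\eta)+\E_\pi\big(e^{|Y|}-1\big)\le1-\frac1e+0.06+0.056\le\frac34 .
\end{equation}

Suppose that $\pi(\U)\ge e^{-A}$ before the update. By \eqref{s:valid}, every $\vv\in\U$ satisfies $\ip{\G}{\vv-\w}\le\eta S<\eta\|\G\|_{\Sg}$. Thus the cut removes no point of $\U$.

At the first update of step $t$, inequality \eqref{s:valid} at time $t-1$ gives $Y\ge\eta\gamma(E_{t-1}(\w)+k)/S-\eta^2$ on $\U$. Since $\log(4/3)-\eta^2\ge1/4$, this update increases $\log\pi(\U)$ by at least
\begin{equation}
\frac14+\frac{\eta\gamma}{S}\big(E_{t-1}(\w)+k\big).
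\end{equation}
Any further update in the same step has $Y=0$ and increases $\log\pi(\U)$ by at least $1/4$.

By induction, $\pi(\U)\ge e^{-A}$ holds throughout. Moreover, $\log\pi(\U)$ can increase by at most $A$ in total, so there is room for at most $4A$ updates. In particular, the cap on $N$ never blocks an update, since performing that update would give $\pi(\U)>1$. Every step therefore ends with $\|\nabla L_t(\bt,\w)\|_{\Sg}\le S$.

Let $t_1<t_2<\cdots$ be the steps at which updates occur, let $t_0=0$, and let $\w_j$ be the parameter used for prediction at steps $t_{j-1}+1,\dots,t_j$. We have shown that
\begin{equation}
\label{s:sum}
\sum_j\big(E_{t_j-1}(\w_j)+k\big)\le\frac{AS}{\eta\gamma}.
\end{equation}
Next, consider the state at the end of any step $t$, and define $Y$ with $\nabla L_t(\bt,\w)$ in place of $\G_0$. By \eqref{s:tilt}, $\pi(\U)\exp(\min_{\U}Y)\le1.056$. Together with \eqref{s:valid}, this gives
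\begin{equation}
\label{s:current}
E_t(\w)+k\le\frac{2AS}{\eta\gamma}.
\end{equation}

\subsection{Summing the losses}

Over steps $t_{j-1}+1,\dots,t_j$, the loss of the copy exceeds that of the fixed parameters $(\bt,\w^*)$ by
\begin{equation}
E_{t_j}(\w_j)-E_{t_{j-1}}(\w_j)\le\big(E_{t_j-1}(\w_j)+k\big)+20kA .
\end{equation}
Here we used \eqref{s:lower}, \eqref{s:jump}, and Lemma~\ref{lem:rho}. If $t$ is not one of the $t_j$, the steps after the last update contribute at most $E_t(\w)+k$. By \eqref{s:sum} and \eqref{s:current}, the total loss of the copy up to any time $t$ is at most
\begin{equation}
L_t(\bt,\w^*)+\frac{3AS}{\eta\gamma}+80kA^2=L_t(\bt,\w^*)+\cO(m^3\Lambda^4),
\end{equation}
because $k$ and $A$ are $\cO(m\Lambda)$ and $1/\gamma=\cO(\Lambda)$.

The product $\prod_{i\le t}\hat p_i(y_i)$ is the uniform average of the corresponding products of the copies. The mixture thus adds at most $r\log\lceil1/\varepsilon\rceil=\cO(r\Lambda)$ to the loss. Now \eqref{s:min} gives the bound on $R_t$. The bound on $L_t(\hat\bt_t,\hat\w_t)$ follows from \eqref{s:current} and \eqref{s:min}. This proves \eqref{eq:online}.

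Finally, $\prod_{i\le t}\sqrt{\hat p_i(y_i)/p_i^*(y_i)}\,/(1-h_i^2)$ is a martingale with mean one. With probability at least $1-\delta$, its value at $t=n$ is at most $1/\delta$. Taking logarithms, and using $h_i^2\le-\log(1-h_i^2)$ and $L_n^{\min}\le L_n(\bt^*,\w^*)$, gives \eqref{eq:hellinger}. \qed

\section{Proof of Theorem \ref{thm:radial}}
\label{sup:radial}

We approximate the class \eqref{eq:radial} by a polytope of small dimension. That bounded Laplace transforms form a very small class is known \cite{glw}; we need a linear and explicit version of this fact. Let $\zeta=Q^{-C_3}$ for a large absolute constant $C_3$.

\textbf{Coordinates}. The value of the kernel at squared distance $e^u$ is $\psi(u)=\int\exp(-se^u)\,d\nu(s)$. This function is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,u|<\pi/2$. Cover $[-\log\Delta,0]$ by $\lceil\log\Delta\rceil$ unit intervals. For each of them, the Bernstein ellipse with parameter $2$ lies in the strip. Truncating the Chebyshev series of $\psi$ at degree $p$ therefore has error at most $2^{1-p}$ \cite[Thm.~8.2]{trefethen}. This is at most $\zeta$ for some $p=\cO(\Lambda)$.

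Let $T(\nu,\tau)$ list these Chebyshev coefficients, the mass of $\nu$, and $\tau$. The map $T$ is linear and has $m=\cO(\Lambda\log\Delta)$ coordinates. Given such a list $\w$, define $\K(\w)$ by evaluating the piecewise polynomial at pairs of distinct inputs, using the mass at coincident inputs, and adding $\tau$ on the diagonal. Then $\K(\w)$ is linear in $\w$. The matrix $\K(T(\nu,\tau))$ has the same diagonal as the covariance of $(\nu,\tau)$, and its other entries are accurate to $\zeta$.

\textbf{Vertices}. Let $s_j=\zeta e^{j\zeta}$ for $j=0,1,\dots$, up to the first value that exceeds $\Delta/\zeta$. For every $s\ge0$, some $s_j$ satisfies $|e^{-sd}-e^{-s_jd}|\le\zeta$ for all $d\in\{0\}\cup[1/\Delta,1]$. Inside the range of the grid, this holds because $e^{-sd}$ is $1$-Lipschitz in $\log s$. Outside it, the nearest endpoint works.

Let $\W$ be the convex hull of $T(0,\sigma^2)$, $T(0,1)$, and the points $T(\nu_j,\sigma^2)$, where $\nu_j$ puts mass $1-\sigma^2$ at $s_j$. We regard $\W$ as a convex body in its affine hull. It has $Q^{\cO(1)}\log\Delta$ vertices, and it is the image of the members of \eqref{eq:radial} that are supported on the grid. Thus $\{\K(\w):\w\in\W\}$ and the covariances of \eqref{eq:radial} are within Hausdorff distance $2n\zeta$ in spectral norm. In particular, (A1) holds with $\sigma/2$ in place of $\sigma$.

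\textbf{Transfer}. Choose $\w^*$ with $\K(\w^*)$ within $2n\zeta$ of the true covariance. The Kullback--Leibler divergence between the two Gaussian laws is $\cO(n^3\zeta^2/\sigma^4)$. For large $C_3$, Pinsker's inequality bounds their total variation distance by $\delta/4$.

Run the method of Theorem~\ref{thm:online} with parameters $\sigma/2$ and $\delta/4$. Under the true law, its conclusion then holds with probability at least $1-\delta/2$. Except with a further probability $\delta/8$, the Lipschitz bound of Sec.~\ref{sup:gradient} shows that the infima of $L_t$ over the two classes differ by at most $1$ for all $t$. Substituting $m=\cO(\Lambda\log\Delta)$ into \eqref{eq:online} completes the proof. \qed

\section{Proofs of Proposition \ref{prop:obstacles} and Corollary \ref{cor:barrier}}
\label{sup:batch}

\subsection{Hardness for arbitrary data}

Take a graph on $m$ vertices and let $\W=[0,1]^m$. For each edge $\{i,j\}$, create two independent coordinates with variances $(2\pm(w_i-w_j))/3$, and set all observations to zero. Up to a known constant,
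\begin{equation}
L_n(\w)=\tfrac12\sum_{\{i,j\}}\log\big(1-(w_i-w_j)^2/4\big).
\end{equation}
This function is concave, so its minimum is attained at a vertex of the cube. The minimum equals $-\frac12\log(4/3)$ times the size of the maximum cut, and that size is at least $n/4$. For small $c$, an additive approximation within $cn$ would approximate the maximum cut within a factor better than $16/17$, which is NP-hard \cite{hastad}. Repeating every edge $m^4$ times ensures $n\ge m^4$. \qed

\subsection{A bad local minimum}

Let $\sigma=1/n$. Let $\W$ consist of the pairs $(\bm{M},u)$ with $u\ge0$ and $u\I_2\preceq\bm{M}\preceq\I_2$, and set
\begin{equation}
\K(\bm{M},u)=\begin{bmatrix}\sigma^2\I_2+(1-\sigma^2)\bm{M}&\bm0\\ \bm0&\sigma^2(1+u)\I_{n-2}\end{bmatrix},\qquad \w^*=(\I_2,1).
\end{equation}
Write $\bm{b}=[y_1,y_2]^\top$ and $q=\sigma^{-2}\sum_{i\ge3}y_i^2$. The event $1/4\le\|\bm{b}\|^2\le1$ has probability $e^{-1/8}-e^{-1/2}>0.27$, and $q/n\to2$ in probability. For large $n$, this event and $1.9n\le q\le3n$ hold together with probability at least $1/4$.

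Let $\w_0\in\W$ have $u=0$, and let its first block have eigenvalue $\|\bm{b}\|^2$ along $\bm{b}$ and eigenvalue $\sigma^2$ orthogonally to $\bm{b}$. Consider any feasible first block, with eigenvalues $p_1\ge p_2$. Apart from a constant, it contributes to $2L_n$ at least
\[
\|\bm{b}\|^2/p_1+\log p_1+\log p_2\ge1+\log\|\bm{b}\|^2+\log\big(\sigma^2+(1-\sigma^2)u\big),
\]
with equality throughout at $\w_0$. The second block contributes $q/(1+u)+(n-2)\log(1+u)$, again apart from a constant. Hence
\begin{equation}
2L_n(\bm{M},u)-2L_n(\w_0)\ge\log\big(1+(n^2-1)u\big)-qu .
\end{equation}
The right-hand side is nonnegative for small $u$, so $\w_0$ is a local minimum. However,
\[
2L_n(\w_0)-2L_n(\w^*)\ge q/2-n\log2-\cO(\log n)\ge n/5
\]
for large $n$. \qed

\subsection{Stationary points with a barrier}

For $\w$ in the interior of $\W$, let $b=\sum_ja_j(\w^*)/a_j(\w)$. For any $\rho>1+b$, the point $\bm{u}=(\rho\w-\w^*)/(\rho-1)$ satisfies $a_j(\bm{u})\ge0$ for all $j$. Thus $\bm{u}\in\W$, and $\rho\K(\w)-\K(\w^*)=(\rho-1)\K(\bm{u})\succeq\bm0$. It follows that $\rho(\w)\le1+b$.

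At a stationary point, $\ip{\nabla L_n}{\w-\w^*}=k(J-b)$. Inequality \eqref{eq:main} then gives $\gamma E_n(\w)\le k(J+1)$. By \eqref{s:lower}, $L_n(\w)-L_n^{\min}\le k(J+1)/\gamma+k$. \qed

\section{Computational and memory complexity}
\label{sup:cost}

We count arithmetic operations on real numbers and membership queries to $\W$. As usual, $\W$ is given with an ellipsoid that it contains and whose dilation by a factor polynomial in $m$ contains $\W$. For a polytope given by its vertices, as in Sec.~\ref{sup:radial}, membership is a linear program, and such an ellipsoid can be found in polynomial time \cite{khachiyan}.

\subsection{Computing the moments}

The density $\pi$ is the exponential of a linear function, restricted to $\W$ and to at most $4A$ half-spaces. It is described by $\cO(m^2\Lambda)$ numbers.

A log-concave density in near-isotropic position can be sampled from a warm start, to total variation error $\epsilon'$, in time polynomial in $m$ and $\log(1/\epsilon')$. The initial uniform density can be put in that position in polynomial time \cite{lv06,lv07}. By (F3), the empirical mean and twice the empirical covariance of polynomially many samples, in $m$ and $\Lambda$, satisfy \eqref{eq:moments} with the required probability.

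As in \cite{bv}, the rounding and the warm start carry over from one update to the next. Indeed, the kept half-space contains $\{X\le0\}$, so the normalizing constant is at least $1/e-0.056>1/4$. The ratio of the new density to the old one is therefore at most $4e^{|Y|}$, which has bounded second moment. By the Cauchy--Schwarz inequality, (F2), and (F3), in every direction the mean moves by $\cO(1)$ standard deviations, and the standard deviation changes by a bounded factor. On the kept half-space, the ratio is at least $e^{-|Y|}$, so the old density restricted to it is a warm start in $L^2$.

\subsection{Updating the Gaussian process}

For general kernels, step $t$ costs $\cO(mt^2+m^2)$ operations by \eqref{eq:grad}. Each of the $\cO(m\Lambda)$ rebuilds costs $\cO(t^3+mt^2)$.

Now let $\K_t(\w)=\tau(\w)\I+\bm\Phi_t\bm{P}(\w)\bm\Phi_t^\top$, where $\tau(\w)\ge\sigma^2$ and $\bm{P}(\w)\succeq\bm0$ are affine, and the rows of $\bm\Phi_t$ are feature vectors $\bm\phi_i\in\R^D$. Keep the states $\bm{C}=\bm\Phi_t^\top\Om_t\bm\Phi_t$, $\bm{a}=\bm\Phi_t^\top\bm\alpha_t$, and $q=\z_t^\top\bm\alpha_t$. For a new feature vector $\bm\phi$ and latent target $z$, the partitioned inverse formula gives
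\begin{subequations}
\begin{gather}
\bm{c}=\bm\phi-\bm{C}\bm{P}\bm\phi,\qquad s_t=\tau+\bm\phi^\top\bm{P}\bm{c},\qquad e_t=z-\bm\phi^\top\bm{P}\bm{a},\\
\bm{C}\leftarrow\bm{C}+\bm{c}\bm{c}^\top/s_t,\qquad \bm{a}\leftarrow\bm{a}+e_t\bm{c}/s_t,\qquad q\leftarrow q+e_t^2/s_t .
\end{gather}
\end{subequations}
Let $\bm{F}=\bm{C}-\bm{a}\bm{a}^\top$. Since $\tr[(\Om_t-\bm\alpha_t\bm\alpha_t^\top)\K_t]=t-q$, equation \eqref{eq:grad} becomes
\begin{equation}
2\frac{\partial L_t}{\partial w_j}=\tr\Big(\bm{F}\frac{\partial\bm{P}}{\partial w_j}\Big)+\frac{t-q-\tr(\bm{F}\bm{P})}{\tau}\,\frac{\partial\tau}{\partial w_j}.
\end{equation}
An ordinary step thus costs $\cO(mD^2+m^2)$.

To rebuild the states, also accumulate $\bm\Psi=\bm\Phi_t^\top\bm\Phi_t$, $\bm{b}=\bm\Phi_t^\top\z_t$, $\|\z_t\|^2$, and $\sum_{i\le t}\log g'(y_i;\bt)$. None of these depends on $\w$. The identity $\bm\Phi_t^\top\Om_t=(\tau\I+\bm\Psi\bm{P})^{-1}\bm\Phi_t^\top$ yields, at any new $\w$,
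\begin{equation}
\bm{C}=(\tau\I+\bm\Psi\bm{P})^{-1}\bm\Psi,\qquad \bm{a}=(\tau\I+\bm\Psi\bm{P})^{-1}\bm{b},\qquad q=\big(\|\z_t\|^2-\bm{b}^\top\bm{P}\bm{a}\big)/\tau .
\end{equation}
In addition, $\det\K_t=\tau^{t-D}\det(\tau\I+\bm\Psi\bm{P})$. A rebuild is therefore exact, costs $\cO(D^3+mD^2)$, and uses no past observation. Apart from the description of the model and the sampler's workspace, each copy stores $\cO(D^2+m^2\Lambda)$ numbers.

\end{document}
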